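# Offline Age of Information under Arbitrary Arrivals and Packet Sizes: An Efficient Approximation Scheme for Any Number of Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ sources that send updates over $m$ shared channels, with preemption but no migration between channels. Each update has an arbitrary generation time and an arbitrary size on each channel, and any update may be skipped. The goal is to minimize the weighted average age of information (AoI), starting from zero age. For one source and one channel, Saurav and Vaze gave a causal policy within a factor $4$ of the offline optimum. We determine how closely that optimum can be approached in polynomial time.

For a known input on a finite horizon, we propose a policy called REFINE that is within a factor $1+\varepsilon$ of optimal for any number of sources. Its running time is a function of $\varepsilon$ and $m$ times a fixed polynomial in the input size. The result extends to convex age penalties of fixed polynomial growth. We also show that exact optimization is NP-hard for a single source. Unless P = NP, there is no fully polynomial scheme for many sources on one channel, and no approximation scheme when $m$ is unbounded.

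The main tool is that slowing the channels slightly changes the optimal AoI only slightly, uniformly over all inputs. It also yields an online policy with lookahead $O_{\varepsilon,m}(D)$ whose long-run weighted AoI is within $1+\varepsilon$ of that of every schedule that keeps all ages at most $D$.

## 1 Introduction

Two questions are asked of every scheduling objective: how much is lost by not knowing the future, and how much by having limited computation. For total flow time on one preemptive machine, SRPT shows that nothing is lost in either respect [20]. For weighted completion time and weighted flow time, the offline problems are strongly NP-hard, and the second question was settled by polynomial-time approximation schemes (PTASs) [1, 2].

Monitoring systems have a different objective, the *age of information* (AoI) [10]. The AoI of a source is the time since the generation of its freshest delivered update. A new update supersedes all older ones, so the scheduler must choose which updates to send as well as when to send them.

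**Example 1.** A source generates an update of size $2$ at time $1$ and an update of size $1.5$ at time $2$. Sending both in order delivers them at times $3$ and $4.5$, and the area under the AoI curve on $[0,5]$ is $10$. Sending only the second gives area $9.5$.

Most guarantees for multi-source AoI assume stationary inputs, under which constant-factor policies are known [9, 19, 22]. On the combinatorial side, He, Yuan and Ephremides [5] studied a fixed batch of unit-size messages, all of which must be sent in order. Kuo [13] proved that its single-channel version is NP-hard and gave a $2.733$-approximation.

The closest approximation scheme is that of Kenyon, Schabanel and Young [11] for data broadcast, which corresponds to unit-size updates that are always available. It groups interchangeable messages and builds a periodic schedule. For broadcast scheduling with arbitrary request times, in contrast, no constant factor is achievable under standard complexity assumptions [4].

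Saurav and Vaze [18] introduced the model studied here, in which both the generation time and the size of every update are arbitrary. For one source, they proved that their causal policy SRPT$^+$ is $4$-competitive against the offline optimum, which they evaluate by brute force in their example. They asked what can be guaranteed for multiple sources. We are not aware of a published guarantee for multiple sources in this model, even offline, or of a result on the complexity of its optimum.

Stationary methods do not carry over. A source may need service every millisecond in one period and every hour in the next. Its best time scale depends on all the other sources, and sources at many scales compete for the same interval.

### Contributions

Throughout, transmissions may be preempted and resumed on the same channel, and initial ages are zero.

1. **An approximation scheme (Theorem 2).** On a finite horizon, REFINE computes a $(1+\varepsilon)$-optimal offline schedule in time $h(\varepsilon,m)$ times a fixed polynomial. The number of sources, the weights, the generation times and the sizes are unrestricted. The function $h$ is very large, so this is a classification of the problem and not a practical algorithm.
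2. **Insensitivity to speed (Theorem 1).** There is $\eta>0$, depending only on $\varepsilon$ and $m$, such that running the channels at speed $1-\eta$ raises the optimal weighted AoI by a factor of at most $1+\varepsilon$.
3. **An online policy with lookahead (Theorem 3).** A lookahead of $O_{\varepsilon,m}(D)$, independent of $N$, suffices to be $(1+\varepsilon)$-competitive against all schedules whose ages stay at most $D$. We make no claim about policies without lookahead.
4. **Hardness (Theorem 4).** Unless P = NP, the scheme cannot be made exact even for one source, cannot be made polynomial in $1/\varepsilon$, and cannot be made polynomial in $m$.

REFINE repeatedly improves a schedule. It spends a tiny share of the capacity on a thinned copy of the current schedule, which Theorem 1 makes affordable. This copy caps the age of each source at each time, so only a bounded range of time scales remains relevant there. The rest of the problem is solved by dynamic programming on a tree of intervals. The error is a small fraction of the current cost, so $O(\log n)$ rounds suffice for $n$ sources and updates in total.

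Serving a cheap schedule in spare capacity has a stationary precursor in [11]. We also use random shifting [3, 6], dependent rounding [12], and geometric rounding of trade-off tables [16].

## 2 System Model

There are $N$ sources and $m$ channels. An update has a source, a generation time $g\ge0$, and a size $s^c\ge 0$ for each channel $c$. It is delivered once some channel $c$ has served it for a total of $s^c$ time units after $g$. A channel serves one update at a time and may preempt and resume freely. The model of [18] is the case $N=m=1$.

Let $\lambda_i(t)$ be the largest generation time among the updates of source $i$ delivered by time $t$, or $0$ if there are none. The AoI is $\Delta_i(t)=t-\lambda_i(t)$. The cost of a schedule $\pi$ on the horizon $[0,T]$ is
$$J_T(\pi)=\sum_{i=1}^N\int_0^T f_i(\Delta_i(t))\,dt,$$
and $J^\star$ is the optimal cost. We omit $T$ when it is clear. Let $n$ be the number of sources plus the number of updates.

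Weighted AoI is the case $f_i(z)=w_iz$. We also allow nonlinear penalties, as in [21]. We assume that each $f_i$ is convex and nondecreasing, with $f_i(0)=0$ and $f_i(2z)\le\kappa f_i(z)$ for a fixed integer $\kappa\ge2$. For weighted AoI, $\kappa=2$. Such functions satisfy
$$f(az)\le\kappa^{\lceil\log_2a\rceil}f(z)\qquad(a\ge1),\tag{1}$$
$$f(u+y)\le f(u)+\frac yL\,f(2L)\qquad(0\le u,y\le L).\tag{2}$$
Inequality (2) follows from convexity on $[u,u+L]$.

The next example shows that a slower channel cannot be accommodated only by delaying updates, or only by dropping them.

**Example 2.** Let one source generate a unit-size update at every positive integer time. At unit speed, the long-run average AoI is $3/2$. At speed $1-\eta$, sending all updates in order makes the AoI grow without bound. Now keep only the first update and let $T=3$. Delaying it costs $O(\eta)$, whereas dropping it raises the cost from $7/2$ to $9/2$.

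### Notations

A *job* consists of an update, a channel, and a window $[a,d]$ with $g\le a\le d$. We call $d$ its deadline. A *plan* $P$ is a set of jobs, and $J(P)$ is its cost when each job is counted as delivered at its deadline.

A plan has *load at most $\sigma$* if, for every channel and every closed interval $I$, the jobs on that channel with windows inside $I$ have total size at most $\sigma|I|$. By Horn's theorem [8], this holds if and only if all windows can be respected at speed $\sigma$. In that case earliest-deadline-first (EDF) respects them.

Load bounds add when plans are united. If an update occurs in several jobs, all but one with the earliest deadline can be removed without changing the cost.

## 3 General Expression for the AoI Cost

For $x\in[0,T]$, define the *wait* $W_i(x)$ as the time from $x$ until an update of source $i$ generated after $x$ is delivered, truncated at $T-x$. The following is a nonlinear form of the area decomposition in [18].

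**Lemma 1.** For every schedule or plan,
$$J=\sum_i\int_0^Tf_i(W_i(x))\,dx\ \ge\ \sum_iT f_i\!\left(\frac T{2n}\right).$$

*Proof.* See Appendix A. ∎

For an integer $R\ge3$, we form an *integer instance* as follows. Rescale time (and the $f_i$ accordingly) so that $T=2nR$. Round generation times up to integers, and discard the updates with $g=0$ or $g\ge T$.

By convention, every plan for this instance contains, for each source and each integer $t\ge T$, a *dummy* job of size $0$ on channel 1 with $g=a=d=t$. All other jobs are *real*. For integers $x\ge0$, put
$$F_i^P(x)=\min\{d:\text{ jobs of source }i\text{ in }P\text{ with }g>x\}-x,\qquad C(P)=\sum_i\sum_{x=0}^{T-1}f_i(F^P_i(x)).$$
Then $F_i^P(x)\ge1$, with equality for $x\ge T-1$, and $x+F_i^P(x)$ is nondecreasing. A plan is *integral* if its deadlines are integers. Let $C^\star$ be the least cost of an integral plan with load at most $1$.

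**Lemma 2.** Every plan $P$ for the integer instance satisfies $C(P)\ge\sum_iTf_i(R)$. Its cost in the original instance satisfies $J(P)\le(1+6\kappa/R)\,C(P)$. Moreover, $C^\star\le(1+6\kappa/R)\,J^\star$.

*Proof.* See Appendix A. ∎

Waits can change abruptly, so we bound them by a slowly varying function. Fix an integral plan, a source with waits $F$ and penalty $f$, and an integer $K\ge4$. With $M=16mK$, define the *envelope*
$$\Lambda(x)=\max_{y\in\mathbb Z_{\ge0}}\big(MF(y)-|x-y|\big).$$
It is integer-valued and $1$-Lipschitz, and $MF(x)\le\Lambda(x)\le MT$. Set $y_0=0$, $\ell_j=\lfloor\Lambda(y_j)/8\rfloor$ and $y_{j+1}=y_j+\ell_j$. The intervals $E_j=(y_j,y_{j+1}]$ are the *frames* of the source.

**Lemma 3.** Let $\chi_K=3M\kappa^{\lceil\log_2M\rceil}$.

1. $\sum_{x<T}f(\Lambda(x))\le\chi_K\sum_{x<T}f(F(x))$.
2. We have $\ell_{j+1}\ge\ell_j/2$. If $y_j\le x\le y_{j+1}$, then $F(x)\le\ell_j/(mK)$ and $\ell_j+2\ell_{j+1}\le\Lambda(x)/2$.
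3. Each frame contains the intervals $[g,d]$ of $K$ distinct jobs of the source that use a common channel.

*Proof.* See Appendix B. ∎

In each frame we fix $K$ such jobs and call a smallest one the *anchor* of the frame.

## 4 Sensitivity to Channel Speed

This section shows that a small amount of capacity can always be set aside.

**Theorem 1.** For every $\varepsilon>0$ there is $\eta=\eta(\varepsilon,m,\kappa)>0$ such that, for every finite-horizon instance of Section 2, the optimal cost with channels of speed $1-\eta$ is at most $(1+\varepsilon)J^\star$.

It follows from its discrete counterpart.

**Lemma 4.** For every $\delta>0$ there is $\eta=\eta(\delta,m,\kappa)\in(0,1/2)$ with the following property. For every integral plan $P$ with load at most $1$, there is a plan $P'$, not necessarily integral, with load at most $1-\eta$ and $C(P')\le(1+\delta)C(P)$.

*Proof.* See Appendix C. ∎

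*Proof of Theorem 1.* Apply Lemma 4 to a plan of cost $C^\star$. By Lemma 2, the result costs at most $(1+\delta)(1+6\kappa/R)^2J^\star$ in the original instance. Take $\delta=\varepsilon/2$ and $R$ large. ∎

The capacity set aside will carry a thinned plan. Given an integral plan $A$ and $K\ge4$, its *backup* $Z$ consists of the anchors of all frames. A real anchor of $E_j$ keeps its channel and receives the window $[y_{j+1},\,y_{j+1}+\ell_j]$.

**Lemma 5.** If $A$ has load at most $1$, then $Z$ has load at most $2/K$, and $F_i^Z(x)\le\Lambda_i(x)/2$ for all $i$ and $x$.

*Proof.* Consider the anchors on one channel whose new windows lie in $I$. Their frames lie in $I$ extended to the left by $|I|$. Each such frame contains $K$ jobs of $A$ on that channel, each at least as large as its anchor, and these jobs are distinct for distinct frames. Hence the anchors have total size at most $2|I|/K$.

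If $y_j\le x<y_{j+1}$, the anchor of $E_{j+1}$ gives $F_i^Z(x)\le\ell_j+2\ell_{j+1}\le\Lambda_i(x)/2$. ∎

## 5 REFINE Policy

Given $\varepsilon>0$, put $\delta=\min\{\varepsilon/7,1/10,1/\kappa\}$ and take $\eta$ from Lemma 4. Let $K=\lceil8/\eta\rceil$ and $M=16mK$. Let $\gamma$ be the largest power of $1/2$ with
$$\gamma\,\big(\kappa(K+1)+2\big)(\chi_K+1)\le\delta.\tag{3}$$
In particular, $(K+1)\gamma\le1/2$. Finally, set
$$\mu=\left\lceil\frac{2\log_2(1/\gamma)+1}{\gamma}\right\rceil,\qquad B=2^\mu,\qquad R=\max\{B,\lceil6\kappa/\delta\rceil\}.$$
All these constants depend only on $\varepsilon$, $m$ and $\kappa$.

One round of REFINE starts from an integral plan $A$ with load at most $1$, its envelopes $\Lambda_i$, and its backup $Z$. The *scale* of source $i$ at time $x$ is $L_i(x)=\max\{\Lambda_i(x),B\}$. It is $1$-Lipschitz and at most $MT$. Lemmas 2 and 3 give
$$\sum_i\sum_{x<T}f_i(L_i(x))\le(\chi_K+1)\,C(A).\tag{4}$$

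**Trees.** For $u\in\{0,\dots,\mu-1\}$, let $h_k=2^uB^k$, and let $k^*$ be the least $k$ with $h_k>MT$. For $\tau\in\{0,\dots,h_{k^*}-1\}$, the *nodes* of level $k\in\{0,\dots,k^*\}$ are the intervals $[\tau+jh_k,\ \tau+(j+1)h_k)$ with $j\in\mathbb Z$. We keep the level-$k^*$ nodes that meet $[0,T)$, of which there are at most two, and their descendants.

A node $v$ of positive level has children $v_1,\dots,v_B$ from left to right. Let $v(i,x)$ be the smallest node that contains $x$ and is longer than $L_i(x)$. Its level is positive, because $h_0<B$.

**Tree plans.** A *slot* of $v$ is a triple $(c,p,q)$ with $c$ a channel and $1\le p<q\le B$. A job in this slot sends an update generated in $v_p$ on channel $c$, and its window is the closure of $v_{p+1}\cup\dots\cup v_q$. A *tree plan* $Y$ has at most one job for each source, node and slot.

Let $G_i(x)$ be the minimum of $F_i^Z(x)$ and the values $d-x$ over the jobs of source $i$ at the node $v(i,x)$ that have $g>x$. The *estimated cost* of $Y$ is
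$$\widehat C(Y)=\sum_i\sum_{x<T}f_i(G_i(x))\ \ge\ C(Y\cup Z).$$
Each term depends only on the jobs of one source at one node.

> **Algorithm 1: REFINE Policy**
>
> 1. Form the integer instance, and let $A$ be the plan with no real jobs.
> 2. Repeat $\lceil\log_22n\rceil+1$ times:
>    - Compute the scales $L_i$ and the backup $Z$ of $A$.
>    - For every $(u,\tau)$, compute a tree plan $Y$ by Lemma 7 below.
>    - Replace $A$ by the cheapest of the plans $Y\cup Z$.
> 3. Execute $A$ by EDF on each channel.

Our main result is the following.

**Theorem 2.** For every finite-horizon instance of Section 2, REFINE returns a schedule of cost at most $(1+\varepsilon)J^\star$. It uses $h(\varepsilon,m,\kappa)\cdot n^{O(1)}$ arithmetic operations and evaluations of the $f_i$, for some function $h$ and an absolute exponent. For weighted AoI with rational input, its running time is $h(\varepsilon,m)$ times a fixed polynomial in the input length.

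The proof rests on two lemmas. The first says that a good tree plan exists, and the second that one can be found.

**Lemma 6.** For some $(u,\tau)$ there is a tree plan $Y^\star$ with at most $n$ jobs, load at most $1-7\eta/8$, and $\widehat C(Y^\star)\le(1+\delta)C^\star+\delta\,C(A)$.

*Proof.* See Appendix D. ∎

**Lemma 7.** For each $(u,\tau)$, in $h(\varepsilon,m,\kappa)\cdot n^{O(1)}$ operations one can compute a tree plan $Y$ with load at most $1-\eta/4$ such that $\widehat C(Y)\le\widehat C(Y^\star)$ for every tree plan $Y^\star$ with at most $n$ jobs and load at most $1-7\eta/8$.

*Proof.* See Appendix E. ∎

*Proof of Theorem 2.* Each plan $Y\cup Z$ is integral and has load at most $1-\eta/4+2/K\le1$. By Lemmas 6 and 7, a round replaces $A$ by a plan of cost at most $(1+\delta)C^\star+\delta C(A)$.

By (1) and Lemma 2, the initial cost is at most $\sum_iTf_i(T)\le\kappa^{\lceil\log_22n\rceil}C^\star$. Since $\delta\le1/\kappa$, the final plan satisfies
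$$C(A)\le\Big(\frac{1+\delta}{1-\delta}+\delta\Big)C^\star.$$
Lemma 2 and $\delta\le 1/10$ then give
$$J(A)\le(1+\delta)^2\Big(\frac{1+\delta}{1-\delta}+\delta\Big)J^\star\le(1+7\delta)J^\star\le(1+\varepsilon)J^\star.$$

There are at most $\mu BMT$ pairs $(u,\tau)$, and $T=2nR$, so the operation count follows from Lemma 7. All window endpoints are integers of magnitude $O(BMT)$, so bit lengths do not grow from round to round. ∎

## 6 REFINE$^L$ Policy

We now turn to weighted AoI on an infinite horizon, with finitely many updates in every bounded interval. A policy has *lookahead* $\ell$ if at time $t$ it knows the generation times and sizes of all updates generated by time $t+\ell$.

Fix $\varepsilon\in(0,1]$ and $D>0$. Let $\delta=\varepsilon/4$, and take $\eta$ from Theorem 1 with accuracy $\delta$. The *sub-instance* on $I=[t_1,t_2)$ consists of the updates generated in $I$, with ages reset to zero at $t_1$ and the horizon ending at $t_2$. We use two subroutines, both of which discard jobs with deadlines after $t_2$.

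- **Fine$(I)$** runs REFINE with accuracy $\delta$ on the sub-instance, with all sizes divided by $1-\eta$.
- **Coarse$(I)$** runs REFINE with accuracy $1$ on the sub-instance and returns the backup of the final plan, with parameter $K'=\lceil6/\eta\rceil$.

Put $p=m\lceil3/\eta\rceil D$, $H=3p$ and $r=\lceil8\chi_{K'}/\delta\rceil$. On the infinite horizon, waits are not truncated.

> **Algorithm 2: REFINE$^L$ Policy**
>
> 1. For each $j\ge0$ and each source, choose the update generated in $(jp,(j+1)p]$ and the channel that give the smallest size, if such an update exists. Give it the window $[(j+1)p,(j+2)p]$.
> 2. For each $k\ge0$, add the jobs of Coarse$([kH,(k+2)H))$. Call the plan built so far $Z$, and let $\Psi_k=\sum_iw_i\int_{kH}^{(k+1)H}\min\{W_i^Z(x),H\}\,dx$.
> 3. Divide the indices $k$ into consecutive groups of $r$. In each group, choose $k$ with the least $\Psi_k$ and cut time at $(k+1)H$.
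> 4. For each resulting block $I$, add the jobs of Fine$(I)$. Execute all jobs by EDF.

**Theorem 3.** There is $\Gamma=\Gamma(\varepsilon,m)$ such that the deterministic policy REFINE$^L$ needs only lookahead $\Gamma D$ and has the following guarantee for weighted AoI. For every input and every schedule $\pi^\star$ that keeps all ages at most $D$,
$$J_t(\mathrm{REFINE}^L)\le(1+\varepsilon)\,J_{t+\Gamma D}(\pi^\star)\qquad\text{for all }t.$$
In particular, its long-run average $\limsup_{t\to\infty} J_t/t$ is at most $1+\varepsilon$ times that of $\pi^\star$.

*Proof.* See Appendix F. ∎

## 7 Hardness

**Theorem 4.** The following hold for the finite-horizon problem with $f_i(z)=z$ for all $i$.

1. Computing $J^\star$ is NP-hard for $N=m=1$.
2. For $m=1$ and arbitrary $N$, the problem is strongly NP-hard and has no fully polynomial-time approximation scheme unless P = NP.
3. If $N$ and $m$ are both part of the input, there is no PTAS unless P = NP.

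*Proof.* See Appendix G. ∎

## 8 Conclusions

We have studied preemptive AoI scheduling with arbitrary generation times and sizes. The offline optimum is NP-hard to compute even for one source. Nevertheless, it can be approximated within $1+\varepsilon$ for any number of sources on a fixed number of channels. The same accuracy is possible online against schedules of bounded age, given lookahead proportional to that bound. Both positive results rest on the fact that a small amount of capacity can be given up at small cost.

Two questions remain. Can the dependence on $\varepsilon$ be made practical? Does an approximation scheme exist when transmissions cannot be preempted?

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Fix a source and $z>0$. We have $W(x)>z$ exactly when $x+z<T$ and $\lambda(x+z)\le x$, that is, when $t=x+z$ satisfies $t<T$ and $\Delta(t)\ge z$. Since $\Delta(t)\le t$, every such $t$ comes from some $x\ge0$. Thus $W$ and $\Delta$ have the same distribution on $[0,T]$, which proves the identity.

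The generation times cut $[0,T]$ into at most $n$ pieces, and $W(x)$ is at least the distance from $x$ to the right end of its piece. Hence $\int_0^TW\ge T^2/(2n)$, and Jensen's inequality gives the lower bound. ∎

*Proof of Lemma 2.* The same argument shows that $F_i^P$ has mean at least $T/(2n)=R$ on $\{0,\dots,T-1\}$. Jensen's inequality gives the first claim. Next, (2) with $L=\max\{u,R\}$ gives
$$f(u+3)\le f(u)+\frac{3\kappa}R\big(f(u)+f(R)\big).\tag{5}$$

For an integer $x$, the conditions $g>x$ and $\lceil g\rceil>x$ are equivalent. Under $P$ we therefore have $W(y)\le F(x)+1$ for $y\in(x-1,x]$ and $1\le x<T$. On $(T-1,T]$ we have $W(y)\le1\le F(0)$. Summing (5) and using the first claim bounds $J(P)$.

Conversely, take any schedule of the original instance and delay it by one time unit. An update originally delivered at time $r$ is now served inside $[\lceil g\rceil,\lceil r\rceil+1]$. These windows form an integral plan with load at most $1$. It satisfies $F(x)\le W(x)+2\le W(y)+3$ for $y\in[x,x+1)$. Now (5) and Lemma 1 bound $C^\star$. ∎

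## Appendix B. Proof of Lemma 3

**Part 1.** For an integer $z\ge1$, let $U=\{y:F(y)>z\}\subseteq[0,T)$. Split $U$ into maximal runs of consecutive integers. Since $F(y+a)\ge F(y)-a$ for $a\ge0$, a point $y$ in a run with $r$ elements has $F(y)-z\le r$.

If $\Lambda(x)>Mz$, then $|x-y|<M(F(y)-z)$ for some $y\in U$. So $x$ is within distance $Mr$ of a run with $r$ elements, and therefore
$$\#\{x<T:\Lambda(x)>Mz\}\le3M\,\#\{y<T:F(y)>z\}.$$
This also holds for $z=0$. Multiplying by $f(z+1)-f(z)$ and summing over $z\ge0$ gives
$$\sum_{x<T}f(\lceil\Lambda(x)/M\rceil)\le3M\sum_{x<T}f(F(x)).$$
Now apply (1).

**Part 2.** Since $\Lambda\ge M\ge64$, we have $\ell_j\ge8$, so $8\ell_j\le\Lambda(y_j)\le9\ell_j$. Hence $7\ell_j\le\Lambda(x)\le10\ell_j$ on $[y_j,y_{j+1}]$. It follows that $F(x)\le10\ell_j/M\le\ell_j/(mK)$ and $\frac79\ell_j\le\ell_{j+1}\le\frac54\ell_j$. Finally, $\ell_j+2\ell_{j+1}\le\frac72\ell_j\le\Lambda(x)/2$.

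**Part 3.** Put $x_0=y_j$ and $x_{a+1}=x_a+F(x_a)$. By part 2, $x_{mK}\le y_{j+1}$. A job attaining $F(x_a)$ has $[g,d]\subseteq(x_a,x_{a+1}]$. This gives $mK$ distinct jobs, and $K$ of them share a channel. ∎

## Appendix C. Proof of Lemma 4

We create spare time near the right end of every interval. Short frames are thinned there, while long frames have their deadlines postponed past it.

First delete every real job with $d>(g-1)+F(g-1)$. Such a job attains no wait, so the waits do not change. Widen all windows to $[g,d]$, and fix a unit-speed schedule $S$ that respects them.

Construct the frames of all sources with $K=4$. A job belongs to the frame of its source that contains $g$. Write a frame as $E=(y_E,y_E+\ell_E]$. By Lemma 3(2), $S$ serves all jobs of $E$ inside $[y_E,y_E+2\ell_E]$.

Let $z_E\in\mathbb R^m$ record, for each channel, the total size of the jobs of $E$ other than its anchor. Then $z_E^c\le2\ell_E$. Also, $z_E^c$ is at least half the total size of the jobs of $E$ on channel $c$, because the anchor shares its channel with another job that is at least as large.

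Let $\alpha\in(0,1)$ and an integer $\beta\ge1$ be chosen later, and put $\theta=\alpha/(4(m+2))$.

### C.1 Thinning

For a dyadic interval $Q=[j2^k,(j+1)2^k)$ with $j,k\in\mathbb Z$, let
$$\mathcal E(Q)=\{E:\ y_E<T,\ y_E\in Q,\ 2\ell_E\le\theta|Q|\}.$$
Any two of these sets are nested or disjoint, and only finitely many are distinct. We claim that there is a random set $\mathcal S$ that contains each frame with $y_E<T$ with probability $\alpha$, and always satisfies
$$\sum_{E\in\mathcal S\cap\mathcal E(Q)}z_E^c\ \ge\ \alpha\sum_{E\in\mathcal E(Q)}z_E^c-m\theta|Q|\qquad\text{for all }Q\text{ and }c.\tag{6}$$

To construct it, start with values $\xi_E=\alpha$ and treat the sets $\mathcal E(Q)$ in increasing order of cardinality. While the current set has more than $m$ fractional values, choose a nonzero vector $\phi$ supported on them with $\sum_E\phi_Ez_E=0$. Let $a,b>0$ be maximal such that $\xi+a\phi$ and $\xi-b\phi$ have all entries in $[0,1]$. Move to these two points with probabilities $b/(a+b)$ and $a/(a+b)$, respectively. Each move preserves expectations and makes at least one more value integral.

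When a set has been treated, its sum $\sum\xi_Ez_E$ still has its initial value, because every move so far was supported inside it or disjoint from it. Only its remaining fractional values, at most $m$ of them, can change later. At the end, round all remaining values independently, preserving their expectations, and let $\mathcal S=\{E:\xi_E=1\}$. Since $z_E^c\le\theta|Q|$ on $\mathcal E(Q)$, (6) follows.

From each frame in $\mathcal S$, delete all real jobs other than the anchor.

### C.2 Postponing

Choose $u$ uniformly from $\{0,\dots,\beta-1\}$, and let $\mathcal R=\{2^{u+k\beta}:k\in\mathbb Z\}$. Let $\rho_E$ be the largest element of $\mathcal R$ that is at most $2\ell_E/\theta$. It is uniform over the $\beta$ largest powers of two not exceeding that bound, so
$$\mathbb E[\rho_E]\le\frac2\beta\cdot\frac{2\ell_E}\theta.\tag{7}$$
Add $2\rho_E$ to the deadline of each remaining real job of $E$. Call the resulting plan $P'$.

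### C.3 The load of $P'$

Fix a channel and an interval $I=[t_1,t_2]$. We may assume $|I|>0$, since all new windows have positive length. Let $\rho$ be the largest element of $\mathcal R$ with $2\rho\le|I|$, so that $\rho>2^{-\beta-1}|I|$. Choose a dyadic interval $Q\subseteq[t_2-2\rho,t_2]$ of length $\rho$.

Consider the real jobs of $P'$ on this channel with windows in $I$. The schedule $S$ serves all of them inside $I$. We bound the time it spends on them inside $Q$, according to their frame $E$.

- If $2\ell_E>\theta\rho$, then $\rho_E\ge\rho$. The old deadline is at most $t_2-2\rho$, so these jobs use no time in $Q$.
- If $2\ell_E\le\theta\rho$ and $y_E\notin Q$, these jobs can use only the first $\theta\rho$ time units of $Q$.
- The other frames belong to $\mathcal E(Q)$. Before thinning, the jobs of $\mathcal E(Q)$ on this channel have total size $X\le(1+\theta)\rho$, since $S$ serves them in $Q$ extended to the right by $\theta\rho$. By (6), at most $(1-\alpha/2)X+m\theta\rho$ of this remains.

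The total is at most $(1-\alpha/2+(m+2)\theta)\rho=(1-\alpha/4)\rho$. The jobs under consideration therefore have total size at most $|I|-\alpha\rho/4$. So $P'$ always has load at most $1-\eta$, where $\eta=\alpha2^{-\beta-3}$.

### C.4 The cost of $P'$

Fix a source and $x<T$, with $y_j\le x<y_{j+1}$. Fix a job attaining $F(x)$. By Lemma 3(2), it belongs to $E_j$ or $E_{j+1}$. Put $\omega=2\rho_{E_j}+2\rho_{E_{j+1}}$.

If the job is kept, the new wait is at most $F(x)+\omega$. The job is deleted with probability at most $\alpha$, and in that case the anchor of $E_{j+1}$ gives a wait of at most $\Lambda(x)+\omega$.

Let $L=2\Lambda(x)/\theta$. Lemma 3(2) and (7) give $\omega\le L$ and $\mathbb E[\omega]\le2L/\beta$. By (2),
$$\mathbb E\,f(F^{P'}(x))\le f(F(x))+\alpha f(\Lambda(x))+\frac2\beta f\big(4\Lambda(x)/\theta\big).$$
Summing over sources and times, and using (1) and Lemma 3(1),
$$\mathbb E\,C(P')\le\Big(1+\chi_4\alpha+\frac{2\chi_4}{\beta}\,\kappa^{\lceil\log_2(4/\theta)\rceil}\Big)C(P).$$
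Choose $\alpha$, and then $\beta$, so that each error term is at most $\delta/2$. These choices depend only on $\delta$, $m$ and $\kappa$. Some outcome then has $C(P')\le(1+\delta)C(P)$. ∎

## Appendix D. Proof of Lemma 6

By Lemma 4, there is a plan $P^\star$ with load at most $1-\eta$ and cost at most $(1+\delta)C^\star$. We may assume that it has at most one job per update, with window $[g,d]$. Choose $u$ and then $\tau$ uniformly at random.

### D.1 Construction and load

For each real job of $P^\star$, say of source $i$, let $v=v(i,g)$ and $h=|v|/B$, and let $v_p$ be the child containing $g$. Its new window starts at the right end of $v_p$. Its new deadline $d'$ is the first point of the grid $\tau+h\mathbb Z$ that is at least $d$ and makes the window at least $Kh$ long. Thus
$$d\le d'\le d+(K+1)h.$$
Discard the job if $d'$ exceeds the right end of $v$. Otherwise it occupies a slot of $v$, on its original channel. Among the jobs of one source in one slot, keep only one with the largest $g$. This defines $Y^\star$, which has at most $n$ jobs.

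If a new window lies in $I$, then $h\le|I|/K$, so the old window lies in $I$ extended to the left by $|I|/K$. Hence $Y^\star$ has load at most $(1-\eta)(1+1/K)\le1-7\eta/8$.

### D.2 Estimated cost

Fix $i$ and $x<T$, and write $L=L_i(x)$. Call $x$ *good* if no $h_k$ lies in $[\gamma L,L/\gamma]$ and $x+L\in v(i,x)$.

The interval $[\gamma L,L/\gamma]$ contains at most $2\log_2(1/\gamma)+1$ powers of two, so the first condition fails with probability at most $\gamma$. Given a value of $u$ for which it holds, $|v(i,x)|>L/\gamma$, so the second condition fails with probability at most $\gamma$. Thus $x$ is good with probability at least $1-2\gamma$.

In all cases, $G_i(x)\le F_i^Z(x)\le L/2$. We claim that for good $x$,
$$G_i(x)\le\min\{F_i^{P^\star}(x),F_i^Z(x)\}+(K+1)\gamma L.\tag{8}$$

This is clear unless $F_i^{P^\star}(x)<F_i^Z(x)$. In that case $F_i^{P^\star}(x)$ is attained by a real job with $x<g\le d<x+L/2$. Then $L_i(g)\in[L/2,3L/2]$, so the first condition implies that $v(i,g)$ and $v(i,x)$ have the same level. By the second condition, they are the same node.

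The children of this node have length $h\le L$, and hence $h<\gamma L$ by the first condition. So $d'\le d+(K+1)\gamma L\le x+L$, and the job is not discarded. If it is replaced by a fresher job in the same slot, that job has the same deadline. This proves (8).

By (2) and (8),
$$\mathbb E\,f_i(G_i(x))\le f_i(F_i^{P^\star}(x))+\big(\kappa(K+1)+2\big)\gamma\,f_i(L).$$
Summing and applying (3) and (4) gives $\mathbb E\,\widehat C(Y^\star)\le(1+\delta)C^\star+\delta C(A)$. Some pair $(u,\tau)$ attains this bound. ∎

## Appendix E. Proof of Lemma 7

### E.1 A local test for the load

A tree plan has load at most $\sigma$ if and only if the following holds for every node $v$ of positive level, every channel, and all $1\le p\le q\le B$. Here $I_{pq}$ is the closure of $v_p\cup\dots\cup v_q$.

> $(\ast)$ On that channel, the jobs in the subtrees of $v_p,\dots,v_q$, together with the jobs at $v$ whose windows lie in $I_{pq}$, have total size at most $\sigma|I_{pq}|$.

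Necessity is clear. For sufficiency, we show by induction that the jobs in each subtree have load at most $\sigma$. An interval inside the closure of $v$ splits into a run of whole children and at most two partial children. Any job at $v$ whose window lies in the interval lies within the run. Apply $(\ast)$ to the run and the induction hypothesis to the partial children. Finally, split a general interval between the two roots.

### E.2 The dynamic program

Put $s_0=\eta/(8n)$, $r_0=k^*(\lceil\log_2(N+B)\rceil+2)$ and $\zeta=\eta/(8r_0)$. Let $V$ consist of $0$ and the numbers $s_0(1+\zeta)^j$, $j\ge0$, up to the first one exceeding $BMT$.

A *table* stores partial tree plans, indexed by vectors with entries in $V$. For each vector, it keeps only the cheapest partial plan found. To *round* a vector is to round each entry up to $V$, discarding the vector if this is impossible.

The finished table of a node has one coordinate per channel, bounding the total size on that channel in its subtree. At level $0$, it holds only the empty plan with the zero vector. At a higher node $v$, we use one coordinate per slot and one per pair of a child and a channel, at most $mB^2$ coordinates in all, and proceed as follows.

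1. Build a table for each source $i$. For every assignment of values in $V$ to the slots, fill each slot with the freshest eligible update of source $i$ whose size is at most that value, if there is one. The cost of the entry is the sum of $f_i(G_i(x))$ over all $x<T$ with $v(i,x)=v$.
2. Place the finished table of each child on the coordinates of that child.
3. Merge these $N+B$ tables along a balanced binary tree. To merge two tables, take all pairs of entries, unite the plans, add the costs, and add and round the vectors.
4. Delete the entries whose vectors violate $(\ast)$ with $\sigma=1-\eta/4$. Then sum the coordinates of each channel and round.

Let $Y$ be the union of the cheapest entries at the roots. Recorded sizes are upper bounds on true sizes, so $Y$ has load at most $1-\eta/4$. Each term of $\widehat C$ is counted exactly once, so the recorded cost is $\widehat C(Y)$.

### E.3 Comparison with $Y^\star$

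Raise every job size in $Y^\star$ to at least $s_0$. There are at most $n$ jobs and every window has length at least $1$, so the load remains at most $1-3\eta/4$.

We claim that each table has an entry with two properties. Its cost is at most that of the corresponding part of $Y^\star$. Its coordinates are at most $(1+\zeta)^r$ times the corresponding raised sizes, where $r$ is the largest number of successive roundings leading to the table.

In step 1, round the raised slot sizes of $Y^\star$, using $0$ for empty slots. The selected updates are at least as fresh as those of $Y^\star$ and have the same deadlines, so the cost is no larger. Each later rounding loses a factor of at most $1+\zeta$. Always $r\le r_0$, and
$$(1+\zeta)^{r_0}(1-3\eta/4)\le(1+\eta/2)(1-3\eta/4)\le1-\eta/4.$$
So these entries pass the test in step 4 and stay within the range of $V$. The claim follows by induction, and hence $\widehat C(Y)\le\widehat C(Y^\star)$.

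### E.4 Running time

Up to factors depending only on $\varepsilon$, $m$ and $\kappa$, there are $O(n)$ nodes, $r_0=O(\log^2n)$, and $|V|=O(\log^3n)$. A merge examines at most $|V|^{2mB^2}$ pairs. Since $(\ln n)^a\le a!\,n$ for every positive integer $a$, the total work is $h(\varepsilon,m,\kappa)\,n^{O(1)}$. The elements of $V$ have polylogarithmic bit length, up to the same kind of factor. ∎

## Appendix F. Proof of Theorem 3

Let $W_i^\star$ be the waits of $\pi^\star$. Since its ages are at most $D$, so are its waits. Put $\Phi(I)=\sum_iw_i\int_IW_i^\star(x)\,dx$. By Lemma 1, restricting $\pi^\star$ to the sub-instance on $I$ gives cost at most $\Phi(I)$. Therefore:

- Fine$(I)$ has load at most $1-\eta$ and cost at most $(1+\delta)^2\Phi(I)$, by Theorems 1 and 2.
- Coarse$(I)$ has load at most $\eta/3$ and cost at most $4\chi_{K'}\Phi(I)$. Indeed, the final plan $A$ in the proof of Theorem 2 has $C(A)\le2\Phi(I)$, and Lemmas 2, 3 and 5 apply to its backup.

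**Feasibility.** In each interval $(jp,(j+1)p]$, at least $m\lceil3/\eta\rceil$ updates of each source are both generated and delivered by $\pi^\star$. Their total size over all sources is at most $mp$. So the jobs selected for this interval in step 1 have total size at most $\eta p/3$. Thus step 1 has load at most $\eta/3$, and it alone keeps every wait at most $3p=H$.

In step 2, the intervals with even $k$ are disjoint, as are those with odd $k$. This step therefore has load at most $2\eta/3$. Step 4 has load at most $1-\eta$. Hence EDF meets all deadlines.

**Cost.** Suppose that $x$ is at distance at least $H$ from the right end of a sub-instance. Its truncated wait in that sub-instance is either attained by a job or is at least $H$. Together with step 1, this shows that the true wait is at most the truncated wait. Applied to step 2, this gives
$$\Psi_k\le4\chi_{K'}\,\Phi([kH,(k+2)H)).$$
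Applied to step 4, it shows that the weighted waits in a block $I$ ending at $(k+1)H$ integrate to at most $(1+\delta)^2\Phi(I)+\Psi_k$.

The blocks that meet $[0,t]$, and the groups in which they end, lie within $[0,t+2rH]$. Each chosen $\Psi_k$ is at most the average over its group. Hence
$$J_t(\mathrm{REFINE}^L)\le\Big((1+\delta)^2+\frac{8\chi_{K'}}r\Big)\,\Phi([0,t+(2r+1)H)).$$
The factor is at most $1+4\delta=1+\varepsilon$. Also, $\Phi([0,s))\le J_{s+D}(\pi^\star)$ by Lemma 1.

**Lookahead.** The end of a block is determined by the values $\Psi_k$ of a group that ends at most $2rH$ after the block starts. Those values depend on the input for at most a further $3H$. So lookahead $(2r+3)H$ suffices, and $\Gamma=3m\lceil3/\eta\rceil(2r+3)$ satisfies both claims. ∎

## Appendix G. Proof of Theorem 4

The cost of source $i$ is $T^2/2-\int_0^T\lambda_i(t)\,dt$. We call the integral its *gain*.

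### G.1 One source

Take a SUBSET SUM instance with positive integers $a_1,\dots,a_q$ and a positive integer target $b\le\sum_k a_k$. Put
$$\bar a=(q+2)\sum_ka_k,\qquad U=10(q+4)\bar a^2,\qquad T=(q+4)U,\qquad\beta_k=\big(q-k+\tfrac32\big)a_k.$$
The updates $(g,s)$ form stages $0,\dots,q+1$:

- Stage $0$ has the update $(U,U)$.
- Stage $k\in\{1,\dots,q\}$ has a *light* update $((k+1)U-\beta_k,\ U)$ and a *heavy* update $((k+1)U,\ U+a_k)$.
- Stage $q+1$ has the update $((q+2)U+b,\ U)$.

Only deliveries that lower the age matter, and these occur in order of generation. Applying EDF to them, we may assume that a schedule sends a subsequence of the updates in that order, each as early as possible and without preemption. Call it *regular* if it sends exactly one update of each stage.

**Optimal schedules are regular.** Let $r_k$ be the first delivery time of an update of stage at least $k$, truncated at $T$. The gain differs from $U\sum_k(T-r_k)$ by at most $\bar aT$. Every schedule has $r_k\ge(k+2)U-\bar a$, and a regular one has $r_k\le(k+2)U+\bar a$.

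Skipping stage $k$, or sending both updates of stage $k-1$, forces $r_k\ge(k+3)U-\bar a$. So the gain of an irregular schedule falls short of that of any regular one by at least $U(U-2(q+2)\bar a)-2\bar aT>0$.

**The gain of a regular schedule.** Let $x_k\in\{0,1\}$ indicate the heavy update of stage $k$, and let $X_k=\sum_{j\le k}a_jx_j$. Write the generation and delivery times as $g_k=(k+1)U+e_k$ and $r_k=(k+2)U+o_k$. Then $e_0=o_0=0$, and
$$e_k=-\beta_k(1-x_k),\quad o_k=X_k\quad(1\le k\le q),\qquad e_{q+1}=b,\quad o_{q+1}=\max\{X_q,b\}.$$
With $g_{-1}=e_{-1}=0$, the gain is
$$\sum_k(g_k-g_{k-1})(T-r_k)=U^2\sum_k(q+2-k)+U\sum_k(e_k-o_k)-\sum_k(e_k-e_{k-1})o_k.$$
The last sum has absolute value at most $2(q+2)\bar a^2<U/5$. By the choice of $\beta_k$,
$$\sum_k(e_k-o_k)=\frac b2-\sum_{k=1}^q\beta_k-\frac{|X_q-b|}2.$$

So the gain is within $U/5$ of $G_0-\frac U2|X_q-b|$, for an explicit $G_0$ that does not depend on the schedule. The optimal gain is at least $G_0-U/4$ exactly when some subset sums to $b$. ∎

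### G.2 Many sources on one channel

Consider a source with a size-zero update at time $g-w>0$ and a second update at time $g$. The first is delivered immediately. If the second is delivered at time $r$, the source costs a constant plus $w\min\{r,T\}$. It therefore simulates a task with weight $w$ and release time $g$.

Minimizing total weighted completion time on one preemptive machine with release times is strongly NP-hard [14]. Given an instance with integer data, shift all release times by $1+\max_j w_j$ and create one such source per task. Let $T$ be the last release time plus the total size.

Any schedule can be replaced by the preemptive priority schedule that follows its completion order, with unfinished tasks last. This delays no completion and finishes every task at an integer time no later than $T$. So the two optima differ by a known constant.

On polynomially bounded data, $2J^\star$ is a polynomially bounded integer. A fully polynomial scheme would therefore compute it exactly. ∎

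### G.3 Many channels

We adapt the matching gadget of [15]; see [7] for related min-sum reductions. By [17], there are constants $t_0$ and $\delta_0>0$ for which the following is NP-hard. The input is a three-dimensional matching instance on three sets of size $q$, with each element in between $1$ and $t_0$ triples. The task is to distinguish instances with a perfect matching from those in which every matching has at most $(1-\delta_0)q$ triples.

Create one channel per triple, and let $T=3+2t_0$. Using the sources of G.2, create the following tasks, all released at time $3$.

- For each element of the second or third set, one task of weight $1$, with size $1$ on the triples containing that element.
- For each element of the first set that lies in $t$ triples, $t-1$ tasks of weight $2$, with size $2$ on those triples.

All other sizes equal $T$. Every assignment of tasks to their listed channels finishes by $T$. We may therefore assume that all tasks are served on listed channels, without preemption or idling.

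Let $X_c$ be the total size on channel $c$. Since weights equal sizes and $\sum_cX_c=2m$, the cost is a constant plus $\frac12\sum_c(X_c-2)^2$. A perfect matching makes this last term zero.

Conversely, suppose that $u$ channels have $X_c\ne2$. Then at least $q-u$ elements of the first set have $X_c=2$ on all their channels. For each of them, one such channel has no task of size $2$, so it serves the tasks of both its other elements. These triples form a matching of size at least $q-u$.

In the negative case, therefore, $u\ge\delta_0q$, and the cost exceeds the constant by at least $\delta_0q/2$. Since the total cost is at most $NT^2/2=O(q)$, a PTAS would distinguish the two cases. ∎
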